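# Online Realizable Regression for ReLU Networks and the Entropy of the Input Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Doron-Arad, Mehalel and Mossel showed that the optimal cumulative squared loss of bounded-norm $k$-ReLU networks grows with the input dimension once $k\ge2$. We ask which property of the inputs this growth measures.

For every subset $\mathcal X$ of the unit ball of $\ell_2$, we prove that the loss is $O(k^2\Psi(\mathcal X)^2)$, where
$$\Psi(\mathcal X)=\int_0^1\sqrt{\log\log(4N(\mathcal X,\varepsilon))}\,d\varepsilon .$$
Here $N$ is the covering number of the *domain*, and it enters through a *double* logarithm.

We give two applications. First, a learner who sees its $n$ inputs in advance has optimal loss $\Theta(k^2\log\log n)$ when the dimension is unrestricted. The previous bound was $O(k^2\log^4n)$. Second, over $n$ i.i.d. rounds the optimal loss is $\Theta(k^2\log\log n)$ if the input distribution is known, and $\Theta(k^2\log n)$ if it is not. Finally, for fixed $k$ we determine the worst-case loss, up to constant factors, under every prescribed growth of the covering numbers.

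## 1 Introduction

A single bounded-norm ReLU can be learned online with constant total squared loss in any dimension. A sum of two cannot: on the unit ball of $\mathbb R^d$, an adversary can force loss $\Omega(\log d)$. Both facts are due to Doron-Arad, Mehalel and Mossel [DMM26]. Their adversary asks fewer than $d$ queries, but selects them from exponentially many candidates. This raises a question: *does the loss depend on the dimension of the inputs, or on how many essentially different inputs there are?*

We first fix the model. Let $\mathbb B$ be the unit ball of $\ell_2$ and let $\mathcal X\subseteq\mathbb B$ be nonempty. The class $\mathcal H_k(\mathcal X)$ consists of the functions
$$h(x)=\operatorname{clip}\Big(\sum_{i=1}^kc_i\operatorname{ReLU}(\langle w^i,x\rangle)\Big),\qquad |c_i|\le1,\quad w^i\in\mathbb B,$$
on $\mathcal X$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. In round $t$ the learner receives $x_t\in\mathcal X$, predicts $\hat y_t$, and is shown $y_t=h^\star(x_t)$ for an unknown $h^\star$ in the class. It pays $\sum_t(\hat y_t-y_t)^2$. The minimax value equals the online dimension $\mathbb D_{\rm onl}$ up to constant factors [AHKKV23].

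When $\mathcal X$ is the unit ball of $\mathbb R^d$, the known bounds are $O(k^2\log^4d)$ and $\Omega(k^2\log(d/k^2))$ [DMM26, Theorems 1.6 and 1.7]. For $n$ points, passing to their span gives $O(k^2\log^4n)$.

Two natural approaches fail to go below $\log n$. A random projection would need accuracy $n^{-1/2}$ to keep the total squared distortion bounded, and then it saves no dimensions. Adding up worst-case mistake bounds over dyadic scales also fails, since $n$ orthonormal points allow $\Omega(\varepsilon^{-2})$ errors of size $\varepsilon$ for each $\varepsilon\ge n^{-1/2}$. Our contribution is to show that the adversary cannot make full use of more than $O(\log\log n)$ of these scales.

### 1.1 Our Results

Logarithms are in base $2$. Let $N(\mathcal X,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal X$. Define
$$F_{\mathcal X}(\varepsilon):=\log\log(4N(\mathcal X,\varepsilon))\ge1,\qquad \Psi(\mathcal X):=\int_0^1\sqrt{F_{\mathcal X}(\varepsilon)}\,d\varepsilon .$$
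We call $\Psi$ the *domain potential*.

**Theorem 1.1 (Online dimension via the domain potential).** For every $\mathcal X\subseteq\mathbb B$ and $k\ge1$,
$$\mathbb D_{\rm onl}(\mathcal H_k(\mathcal X))\le Ck^2\,\Psi(\mathcal X)^2,$$
where $C$ is an absolute constant. The same holds for any $1$-Lipschitz activation $\sigma$ with $\sigma(0)=0$.

The idea of the proof is as follows. A random branch of a scaled Littlestone tree gives a random weight vector $w$. Let $w_j$ be its conditional mean given a description of about $2^j$ bits. The martingale increments $w_{j+1}-w_j$ have total expected squared norm at most $1$. We then chain over information budgets. At budgets above $2^j$, the $j$-th increment is already known. On a domain of $n$ points, at budgets below $2^j/\log^3n$, it is too close to orthogonal to every input to matter. Each increment is therefore charged at only $O(\log\log n)$ levels.

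Since $\Psi(\mathcal X)^2\le\int_0^1F_{\mathcal X}$, we obtain the following.

**Corollary 1.2.** If $\log N(\mathcal X,\varepsilon)\le(A/\varepsilon)^p$ for some $A,p\ge1$ and all $\varepsilon\in(0,1]$, then $\mathbb D_{\rm onl}(\mathcal H_k(\mathcal X))=O(k^2p\log(2A))$.

So the total loss is finite on infinite-dimensional domains such as Hölder balls in $L^2[0,1]$, for any positive smoothness. For the Euclidean ball of $\mathbb R^d$, the corollary gives $O(k^2\log d)$.

#### Known Inputs

Below, $C_0$ is a sufficiently large absolute constant. The upper bounds are attained by deterministic learners, and the lower bounds also hold for randomized ones.

**Theorem 1.3.** Let $k\ge2$ and $d,n\ge C_0k^3$. Suppose the learner is given in advance the sequence of $n$ inputs, which lie in the unit ball of $\mathbb R^d$. For the worst such sequence, the minimax loss is
$$\Theta\big(k^2\log\min\{d,\log n\}\big).$$
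The same holds if the learner is given only a set of at most $n$ points, from which the adversary chooses adaptively for any number of rounds.

Thus the worst set of $n$ points is as hard as a ball of dimension $\log n$. The next result shows that the saving comes from knowing the inputs. Making them random is not enough.

**Theorem 1.4.** Let $k\ge2$ and $n\ge C_0k^3$. Suppose the target is fixed in advance and $n$ inputs are drawn independently from a finitely supported distribution $\mathcal D$ on $\mathbb B$. In the worst case over $\mathcal D$, the minimax expected loss is $\Theta(k^2\log\log n)$ if the learner knows $\mathcal D$, and $\Theta(k^2\log n)$ otherwise.

| What the learner knows in advance | Loss in $n$ rounds, in unrestricted dimension |
|---|---|
| Nothing | $\Theta(k^2\log n)$ |
| That the inputs are i.i.d. | $\Theta(k^2\log n)$ |
| The input distribution | $\Theta(k^2\log\log n)$ |
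| A set of $n$ possible inputs | $\Theta(k^2\log\log n)$ |
| The input sequence | $\Theta(k^2\log\log n)$ |

#### Sharpness of the Potential

A *profile* is a non-increasing function $F:(0,1]\to[1,\infty)$. We determine how large the loss can be under the constraint $F_{\mathcal X}\le F$. The answer is the same integral, restricted to a window in which $F$ grows by at most one exponential:
$$\Psi_*(F):=\sup_{b\ge1}\int_{\{\varepsilon:\ b\le F(\varepsilon)<2^b\}}\sqrt{F(\varepsilon)}\,d\varepsilon .$$

**Theorem 1.5.** There are absolute constants $c,C>0$ such that, for every profile $F$ and every $k\ge2$,
$$c\,\Psi_*(F)^2\ \le\sup_{\mathcal X:\ F_{\mathcal X}\le F}\mathbb D_{\rm onl}(\mathcal H_k(\mathcal X))\ \le\ Ck^3\,\Psi_*(F)^2 .$$
If $\Psi_*(F)=\infty$, then a single domain with $F_{\mathcal X}\le F$ has $\mathbb D_{\rm onl}(\mathcal H_2(\mathcal X))=\infty$.

For example, the condition $F_{\mathcal X}(\varepsilon)=O(\varepsilon^{-2}\log^{-\gamma}(1/\varepsilon))$ as $\varepsilon\to0$ guarantees finite loss exactly when $\gamma>2$. The upper bound extends to deep networks of fixed size (Corollary B.2).

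### 1.2 Related Work

The closest work is [DMM26]. Its entropy potential integrates the logarithm of the covering numbers of the hypothesis class. Our lower bounds start from its adversary, which merges dyadic blocks of hidden orientation. We add fresh coordinates at every level of merging, which yields the integral in Theorem 1.5. We also add keys that silence unwanted queries, which allows a fixed input sequence. The online dimension is from [AHKKV23], and a related tree dimension appears in [LPS21].

Learning with a known input sequence, called transductive online learning, goes back to [BKM97]. For binary classes the optimal number of mistakes is $\Theta(1)$, $\Theta(\log n)$ or $n$ [HMS23], so the rate in Theorem 1.3 has no counterpart there. See [CHMS25] for the dependence on the Littlestone dimension and [Wu26] for oracle-efficient learners.

As for techniques, we bound a weighted form of sequential Rademacher complexity [RST15]. Sequential chaining with fractional covers was developed in [BDR21], and chaining with mutual information in [AAV18]. The Gaussian relative-entropy calculation in Lemma 3.3 is standard in Bayesian prediction [SKF08]. Its summation over scales is modeled on the entropy of ellipsoids [Tal14, Section 2.5]. The perceptron cover in Lemma 3.4 is due to Zhang [Zha02].

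### 1.3 Discussion

**Individual domains.** Theorem 1.5 is sharp for each profile, but covering numbers do not determine the loss on each domain. An infinite orthonormal set has infinite potential. Yet a learner that predicts $0$ on new points and remembers old labels pays at most $k^2$ on it. We leave a geometric characterization for individual domains open.

**Agnostic learning.** Theorem 3.1 does not use realizability. It bounds the normalized sequential Rademacher complexity of the unclipped networks by $O(k\Psi(\mathcal X)/\sqrt T)$ at every horizon $T$.

**Efficiency and width.** Our upper bounds are information-theoretic. The dependence on $k$ is optimal in Theorems 1.1, 1.3 and 1.4. We do not determine it in Theorem 1.5.

**Organization.** Section 2 fixes notation. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.3. Appendices A and B prove Theorems 1.4 and 1.5.

## 2 Preliminaries

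The letter $C$ denotes an absolute constant that may change from line to line.

A *scaled Littlestone tree* is a complete binary tree, finite or infinite, whose branches are sign sequences $\xi$. The node $\xi_{<t}$ carries an input $x_t$, a midpoint $\bar y_t$ and a gap $\Delta_t\ge0$. The outgoing edge $\xi_t$ has label $y_t=\bar y_t+\xi_t\Delta_t/2$. The tree is *realizable* if every finite path from the root is consistent with some hypothesis. Under squared loss,
$$\mathbb D_{\rm onl}(\mathcal H):=\sup_{\text{realizable trees}}\ \inf_\xi\ \sum_t\Delta_t^2 .$$

**Theorem 2.1 ([AHKKV23]; see also [DMM26, Section 2]).** For a uniformly bounded real-valued class, the minimax realizable cumulative squared loss of deterministic learners is within absolute constant factors of $\mathbb D_{\rm onl}$.

From now on $\xi$ is uniform on $\{\pm1\}^T$. By monotone convergence,
$$\mathbb D_{\rm onl}(\mathcal H)\le\sup_{\text{finite realizable trees}}\mathbb E\sum_t\Delta_t^2.\tag{1}$$
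A sequence is *predictable* if its $t$-th term is a function of $\xi_{<t}$. *Weights* are a predictable real sequence $(a_t)$ with $\mathbb E\sum_ta_t^2\le1$. They define the seminorm $\|u\|_a:=(\mathbb E\sum_ta_t^2u_t^2)^{1/2}$.

## 3 A Domain-Potential Upper Bound for ReLU Networks

Theorem 1.1 reduces to an inequality for one neuron whose weight vector may depend on the whole branch.

**Theorem 3.1.** Let $\sigma$ be $1$-Lipschitz, let $(x_t)$ be predictable with values in $\mathcal X$, let $(a_t)$ be weights, and let $w=w(\xi)\in\mathbb B$. Then
$$\mathbb E\sum_t\xi_ta_t\,\sigma(\langle w,x_t\rangle)\le C\,\Psi(\mathcal X).$$

*Proof of Theorem 1.1.* Take a finite realizable tree with $S:=\mathbb E\sum_t\Delta_t^2>0$, and set $a_t=\Delta_t/\sqrt S$. Let $f_\xi$ be the network realizing the branch $\xi$, before clipping. If $\Delta_t>0$, the upper label exceeds $-1$ and the lower label is below $1$. Hence $\xi_t(f_\xi(x_t)-\bar y_t)\ge\Delta_t/2$.

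Put $Y(w)=\sum_t\xi_ta_t\sigma(\langle w,x_t\rangle)$. Since $\mathbb E\,\xi_ta_t\bar y_t=0$,
$$\tfrac12\sqrt S\le\mathbb E\sum_t\xi_ta_tf_\xi(x_t)\le k\,\mathbb E\sup_{w\in\mathbb B}|Y(w)|.$$
As $Y(0)=0$, we have $\sup|Y|\le\sup Y+\sup(-Y)$. Apply Theorem 3.1 to $\sigma$ and $-\sigma$, and then use (1). ∎

### 3.1 Hints and their cost

A *hint* is a random sequence $O=(O_1,\dots,O_T)$, specified by its conditional laws $P_\xi$ given $\xi$. A family of laws $Q_\xi$ is *causal* if, for every $t$, the law of $O_{\le t}$ under $Q_\xi$ depends only on $\xi_{<t}$. The hint has *cost at most $R$* if
$$\mathbb E\,\mathrm{KL}(P_\xi\|Q_\xi)\le R$$
for some causal family, with divergence measured in nats. An *estimate* based on the hint is a sequence whose $t$-th term is a function of $(\xi_{<t},O_{\le t})$.

We use two immediate facts. Revealing at time $1$ a function of $\xi$ with $N$ values costs at most $\ln N$, by taking $Q_\xi$ uniform on those values. Costs add when hints are drawn independently given $\xi$, by taking product laws.

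**Lemma 3.2 (Cheap hints predict few signs).** For a hint of cost at most $R$, let $\bar\xi_t:=\mathbb E[\xi_t\mid\xi_{<t},O_{\le t}]$. Then $\sum_t\mathbb E\,\bar\xi_t^{\,2}\le2R$.

*Proof.* Let $P$ and $Q$ be the two joint laws of $(\xi,O)$, so that $\mathrm{KL}(P\|Q)\le R$. Under $Q$, the sign $\xi_t$ is uniform given $(\xi_{<t},O_{\le t})$. Apply the chain rule in the order $O_1,\xi_1,O_2,\xi_2,\dots$. Every term is nonnegative. By Pinsker's inequality, the term of $\xi_t$ is at least $\mathbb E\,\bar\xi_t^{\,2}/2$. ∎

**Lemma 3.3 (Gaussian hints).** Let $(a_t)$ be weights, and let $(z_t)$ be a predictable sequence in a Hilbert space with $\|z_t\|^2\le Z$. There are numbers $\lambda_j\ge0$ with
$$\sum_{j\ge0}2^j\lambda_j\le2Z$$
and the following property. For every $j$ and every vector $V=V(\xi)$, some hint of cost at most $2^j$ gives an estimate $\hat u$ with
$$\|\hat u-\langle V,z\rangle\|_a^2\le4\lambda_j\,\mathbb E\|V\|^2 .$$

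*Proof.* Let $G=G(\xi)$ be the Gram matrix of the vectors $a_tz_t$, with eigenvalues $g_1,\dots,g_T$. The claim is trivial if $G$ vanishes identically. Otherwise define
$$\phi(\lambda):=\mathbb E\sum_i\Big[\ln\Big(1+\frac{g_i}\lambda\Big)-\frac{g_i}{\lambda+g_i}\Big].$$
This function decreases continuously from $\infty$ to $0$ on $(0,\infty)$. The bracket is the derivative of $\lambda\ln(1+g_i/\lambda)$, so $\int_0^\infty\phi=\mathbb E\operatorname{tr}G\le Z$. Choose $\lambda_j$ with $\phi(\lambda_j)=2^j$. Then $\phi(\lambda)\ge\sum_j2^{j-1}\mathbf 1\{\lambda\le\lambda_j\}$, and integrating gives $\sum_j2^j\lambda_j\le2Z$.

*The hint.* Fix $j$, and assume that $V$ is not identically zero. Write $\lambda=\lambda_j$, $\nu^2=2^{-j}\lambda\,\mathbb E\|V\|^2$ and $v_t=a_t\langle V,z_t\rangle$. Take
$$P_\xi=\mathcal N(v,\nu^2I),\qquad Q_\xi=\mathcal N\big(0,\nu^2(I+G/\lambda)\big).$$
The leading $t\times t$ block of $G$ depends only on $\xi_{<t}$, so $Q_\xi$ is causal. The singular value decomposition gives $v^\top(I+G/\lambda)^{-1}v\le\lambda\|V\|^2$. The formula for the divergence between Gaussians now yields
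$$\mathbb E\,\mathrm{KL}(P_\xi\|Q_\xi)\le\frac{\phi(\lambda)}2+\frac{\lambda\,\mathbb E\|V\|^2}{2\nu^2}=2^j .$$

*The estimate.* Under $Q_\xi$, the law of $O_t$ given $O_{<t}$ is $\mathcal N(f_t,\nu^2/(1-p_t))$. Here $f_t$ and $p_t\in[0,1)$ are functions of $(\xi_{<t},O_{<t})$. The divergence of $\mathcal N(v_t,\nu^2)$ from this law is
$$D_t=\frac{-\ln(1-p_t)-p_t}2+\frac{(1-p_t)(v_t-f_t)^2}{2\nu^2}\ \ge\ \frac{p_t^2}4+\frac{(1-p_t)(v_t-f_t)^2}{2\nu^2}.$$
Set $\hat v_t=(1-p_t)f_t+p_tO_t$. Under $P_\xi$, and given $O_{<t}$, its mean squared error is
$$(1-p_t)^2(v_t-f_t)^2+p_t^2\nu^2\le4\nu^2D_t .$$
By the chain rule, $\mathbb E\sum_tD_t\le2^j$. Hence $\mathbb E\sum_t(\hat v_t-v_t)^2\le4\lambda\,\mathbb E\|V\|^2$. Take $\hat u_t=\hat v_t/a_t$, or $\hat u_t=0$ if $a_t=0$. ∎

### 3.2 Revealing the weight vector gradually

**Lemma 3.4.** Let $S\subseteq\mathbb B$ have at most $n$ points, and let $b\ge1$. Then $\mathbb B$ has a partition into at most $2^b$ cells such that, for $w,w'$ in the same cell and $z\in S$,
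$$|\langle w-w',z\rangle|\le4\min\Big\{\sqrt{\log(2n+1)/b},\ n/b\Big\}.$$

*Proof.* It suffices to give one partition for each bound. For the first, let $q=\lfloor b/\log(2n+1)\rfloor$. If $q=0$, one cell suffices. Otherwise let $\eta=q^{-1/2}$ and start from $v=0$. While some $z\in S\cup(-S)$ has $\langle w-v,z\rangle>\eta$, add $\eta z$ to $v$. Each step lowers $\|w-v\|^2$ by more than $\eta^2$, so the process stops within $q$ steps. Group the vectors $w$ by the final $v$. There are at most $(2n+1)^q\le2^b$ groups, and within a group the inner products differ by at most $2\eta$.

For the second bound, split $[-1,1]$ into $\lfloor2^{b/n}\rfloor$ equal intervals, and record which one contains each $\langle w,z\rangle$. Their length is at most $4\cdot2^{-b/n}\le4n/b$. ∎

Fix a profile $F\ge F_{\mathcal X}$. For $\ell\ge1$ put
$$F_\ell=F(2^{-\ell}),\qquad H_\ell=2^{F_\ell},\qquad m_\ell=\ell+\lceil3F_\ell\rceil,\qquad J_\ell=2\ell+4H_\ell .$$
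Let $\pi_\ell x$ be a nearest center to $x$ in a smallest $2^{-\ell}$-cover of $\mathcal X$, and let $\pi_0x=0$. The links $x^{(\ell)}:=\pi_\ell x-\pi_{\ell-1}x$ satisfy $x=\sum_\ell x^{(\ell)}$ and $\|x^{(\ell)}\|\le3\cdot2^{-\ell}$. The $\ell$-th link takes at most $4^{H_\ell}/16$ values.

The next lemma says that, at each level of information, the $\ell$-th link sees only the next $m_\ell$ martingale increments.

**Lemma 3.5 (Martingale decomposition).** Let $w=w(\xi)\in\mathbb B$. There is a $\mathbb B$-valued martingale $(w_j)_{j\ge0}$ in which $w_j$ is a function of $\xi$ taking at most $2^{2^{j+1}}$ values. Moreover, there are numbers $\rho_j$ with $\sum_j2^{j/2}\rho_j\le C$ such that, for all $j$, $\xi$ and $x\in\mathcal X$,
$$\Big|\langle w-w_j,x\rangle-\sum_{\ell:\,J_\ell\ge j}\langle w_{j+m_\ell}-w_j,\,x^{(\ell)}\rangle\Big|\le\rho_j.\tag{2}$$

*Proof.* For $\ell\ge1$ and $i\ge0$, apply Lemma 3.4 with $b=2^i$ to the vectors $2^\ell x^{(\ell)}/3$, $x\in\mathcal X$. Let $\mathcal P_j$ be the common refinement of these partitions over $\ell+i\le j$. The partitions $\mathcal P_j$ are nested, and $\log|\mathcal P_j|\le\sum_{\ell+i\le j}2^i\le2^{j+1}$.

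Let $w_j$ be the conditional mean of $w$ given its cell in $\mathcal P_j$. It is an average of points of that cell. So for $j\ge\ell$,
$$|\langle w-w_j,x^{(\ell)}\rangle|\le C2^{-\ell}\min\big\{(H_\ell2^{\ell-j})^{1/2},\ 4^{H_\ell}2^{\ell-j}\big\}.\tag{3}$$
The expression inside the absolute value in (2) equals
$$\sum_{\ell:\,J_\ell\ge j}\langle w-w_{j+m_\ell},x^{(\ell)}\rangle+\sum_{\ell:\,J_\ell<j}\langle w-w_j,x^{(\ell)}\rangle .$$
Use the first bound of (3) in the first sum, and the second bound in the second sum. This proves (2) with
$$2^{j/2}\rho_j:=C\sum_{\ell:\,J_\ell\ge j}\frac{2^{-\ell}}{H_\ell}+C\sum_{\ell:\,J_\ell<j}2^{-\ell}\,2^{(J_\ell-j)/2}.$$
The sum over $j$ is at most $C\sum_\ell2^{-\ell}\big((J_\ell+1)/H_\ell+1\big)\le C$. ∎

Write $\mu_{j,\ell}:=(\mathbb E\|w_{j+m_\ell}-w_j\|^2)^{1/2}$. Martingale increments are orthogonal, so
$$\mu_{j,\ell}\le1\qquad\text{and}\qquad\sum_j\mu_{j,\ell}^2\le m_\ell.\tag{4}$$

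### 3.3 Chaining the hints

*Proof of Theorem 3.1.* Assume $\Psi(\mathcal X)<\infty$ and take $F=F_{\mathcal X}$. Monotonicity gives
$$2^{-\ell}\sqrt{F_\ell}\le2\int_{2^{-\ell-1}}^{2^{-\ell}}\sqrt F.\tag{5}$$
Since $m_\ell\le\ell+4F_\ell$ and $\Psi(\mathcal X)\ge1$, it follows that $\Lambda:=\sum_\ell2^{-\ell}\sqrt{m_\ell}\le C\Psi(\mathcal X)$.

Set $\alpha_\ell^2=2^\ell\sqrt{m_\ell}$. In a direct sum of copies of $\ell_2$, define
$$z_t=\big(\alpha_\ell\,x_t^{(\ell)}\big)_{\ell\ge1},\qquad V_j=\big(\alpha_\ell^{-1}\mathbf 1\{J_\ell\ge j\}(w_{j+m_\ell}-w_j)\big)_{\ell\ge1}.\tag{6}$$
Then $\|z_t\|^2\le9\Lambda$, and (4) gives $\sum_j\mathbb E\|V_j\|^2\le\Lambda$. By (2), the value $u_t:=\langle w,x_t\rangle$ is within $\rho_j$ of $\langle w_j,x_t\rangle+\langle V_j,z_t\rangle$.

The hint of level $j$ consists of $w_j$ and the hint of Lemma 3.3 for $V_j$. It costs at most $3\cdot2^j$ and gives an estimate $\hat u^j$ with
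$$\delta_j:=\|\hat u^j-u\|_a\le2\big(\lambda_j\,\mathbb E\|V_j\|^2\big)^{1/2}+\rho_j .$$
The sequence $(z_t)$ is the same for all $j$, so $\sum_j2^j\lambda_j\le18\Lambda$. By Cauchy–Schwarz,
$$\sum_{j\ge0}2^{j/2}\delta_j\le2\sqrt{18}\,\Lambda+C\le C\Psi(\mathcal X).\tag{7}$$

Draw the hints independently given $\xi$, and put $\hat u^{-1}=0$ and $\delta_{-1}=1$. The hints of levels $0,\dots,j$ together cost at most $6\cdot2^j$. Both $\hat u^j$ and $\hat u^{j-1}$ are estimates based on this combined hint. So Lemma 3.2, applied to it, gives
$$\mathbb E\sum_t\xi_ta_t\big(\sigma(\hat u^j_t)-\sigma(\hat u^{j-1}_t)\big)=\mathbb E\sum_t\bar\xi_ta_t\big(\sigma(\hat u^j_t)-\sigma(\hat u^{j-1}_t)\big)\le\sqrt{12\cdot2^j}\,(\delta_j+\delta_{j-1}).$$
Now sum over $j$. The initial term $\mathbb E\sum_t\xi_ta_t\sigma(0)$ vanishes. The remainder after level $j$ is at most $\sqrt T\,\delta_j$, which tends to $0$. The theorem follows from (7). ∎

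## 4 Regression with Known Inputs

### 4.1 A merging construction

All our lower bounds use the following variant of the adversary of [DMM26]. Fix $M\ge1$ and $\theta\in[0,1]^M$ with $\|\theta\|_2\le1$. Take a complete binary tree with $K=4^M$ leaves. The leaves have level $0$ and the root has level $2M$.

Give each internal node $B$ an independent uniform sign $\beta_B$. These signs define orientations: the root has $s=1$, and the left and right children of $B$ have orientations $s_B$ and $\beta_Bs_B$. Take orthonormal vectors $e_A$, one for each non-root node, and set
$$v=\sum_As_A\Big(\frac{2^{\operatorname{level}(A)}}{2MK}\Big)^{1/2}e_A .$$
Each of the $2M$ levels below the root contributes $1/(2M)$ to $\|v\|^2$, so $\|v\|=1$.

Call a node $B$ *active* if its level $i$ exceeds $M$. For such a node define
$$x_B=\sum_{m=1}^M\theta_m\,p_{B,m},\qquad p_{B,m}=2^{-m/2}\sum_{A\text{ at depth }m\text{ below }B}s_{c(A)}\,s_A\,e_A,$$
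where $c(A)$ is the child of $B$ whose subtree contains $A$. The vectors $p_{B,1},\dots,p_{B,M}$ are orthonormal, so $\|x_B\|\le1$. The first $m$ of them depend only on the signs at depths $1,\dots,m-1$ below $B$, of which there are fewer than $2^m$. In particular, $x_B$ depends only on signs strictly below $B$.

Put $\Delta_i=\|\theta\|_1\big(2^i/(2MK)\big)^{1/2}$. For every $m$ we have $\langle v,p_{B,m}\rangle=\big(2^i/(2MK)\big)^{1/2}s_B(1+\beta_B)/2$. Hence
$$|\langle v,x_B\rangle|=\Delta_i\mathbf 1\{\beta_B=1\},\qquad\sum_{B\text{ active}}\Delta_{\operatorname{level}(B)}^2=\frac{\|\theta\|_1^2}2,\qquad\sum_{i\le2M}\Delta_i^2\le1.\tag{8}$$
The last inequality uses $\|\theta\|_1^2\le M$. If $x_B$ is built from any other assignment of signs, the triangle inequality still gives $|\langle v,x_B\rangle|\le\Delta_i$.

**Lemma 4.1.** Let $\mathcal X_\theta$ be the set of all vectors $x_B$, over all active nodes and all assignments of signs. The minimax loss for $\mathcal H_2(\mathcal X_\theta)$ is at least $\|\theta\|_1^2/8$.

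*Proof.* The target $|\langle v,\cdot\rangle|$ is a sum of two ReLUs. Present the vectors $x_B$ in order of increasing level. The sign $\beta_B$ is independent of $x_B$ and of everything seen earlier. So the expected loss on $x_B$ is at least $\Delta_i^2/4$. Now sum using (8). ∎

### 4.2 Fixing the sequence in advance

Simply listing all of $\mathcal X_\theta$ would not work. A query built from the wrong signs can reveal $\beta_B$ at little cost to the learner. We therefore arrange for every such query to have label $0$.

*Proof of Theorem 1.3.* The upper bounds follow from Theorem 1.1, since $N(\mathcal X,\varepsilon)\le\min\{n,(3/\varepsilon)^d\}$. It suffices to prove the lower bound for a known sequence.

*Keys.* Take $\theta_m=M^{-1/2}$, so that $\|\theta\|_1^2=M$. For each active level $i$, reserve a new orthogonal subspace of dimension $12K$. In it choose unit vectors $\kappa_i(\eta)$ with pairwise inner products at most $1/2$, one for each assignment $\eta$ of the signs below level $i$. At most $2^K$ vectors are needed. Normalized random sign vectors succeed with positive probability, by Hoeffding's inequality and the bound $4^Ke^{-12K/8}<1$.

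Let $e_0$ be one more orthogonal unit vector, and let $\beta_{<i}$ denote the true signs below level $i$. For $B$ active of level $i$, define
$$\tilde x_{B,\eta}=\frac{x_B(\eta)+\kappa_i(\eta)-2\Delta_ie_0}{\sqrt6},\qquad w^\pm=\frac{\pm v+2\sum_{i'>M}\Delta_{i'}\kappa_{i'}(\beta_{<i'})+e_0}{\sqrt6}.$$
By (8), all these vectors lie in $\mathbb B$. Moreover,
$$6\langle w^\pm,\tilde x_{B,\eta}\rangle=\pm\langle v,x_B(\eta)\rangle-2\Delta_i\big(1-\langle\kappa_i(\eta),\kappa_i(\beta_{<i})\rangle\big).$$
If $\eta\ne\beta_{<i}$, both values are at most $\Delta_i-\Delta_i=0$. Therefore
$$\operatorname{ReLU}(\langle w^+,\tilde x_{B,\eta}\rangle)+\operatorname{ReLU}(\langle w^-,\tilde x_{B,\eta}\rangle)=\frac{\Delta_i}6\,\mathbf 1\{\eta=\beta_{<i},\ \beta_B=1\}.\tag{9}$$

*Loss.* List all the points $\tilde x_{B,\eta}$ in order of increasing level. This sequence does not depend on $\beta$. By (9), no label preceding that of $\tilde x_{B,\beta_{<i}}$ depends on $\beta_B$. So every learner has expected loss at least $\Delta_i^2/144$ on that point, and $\Omega(M)$ in total.

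*Width $k$.* Take $k^2$ independent copies in orthogonal subspaces and concatenate their sequences. Let $W^\pm\in\mathbb B$ be $1/k$ times the sum of the copies of $w^\pm$. Use $\lfloor k/2\rfloor$ neurons with weight $W^+$ and as many with weight $W^-$. The labels in (9) are multiplied by $\lfloor k/2\rfloor/k\in[1/3,1/2]$, so no clipping occurs. The expected loss is $\Omega(k^2M)$.

*Parameters.* The construction uses at most $14k^2K^2$ dimensions and $k^24^K$ points. Choose the largest $M$ for which these numbers are at most $d$ and $n$, and pad the sequence with zeros. For large $C_0$ we have $M\ge1$. Since $d/k^2\ge d^{1/3}$ and $n/k^2\ge n^{1/3}$, maximality gives $M=\Omega(\log\min\{d,\log n\})$. ∎

## A Known and unknown input distributions

This appendix proves Theorem 1.4.

**Upper bound for unknown $\mathcal D$.** Apply Gram–Schmidt to the inputs as they arrive. This maps their span isometrically into $\mathbb R^n$, and the projected weight vectors realize the same labels. Corollary 1.2 gives loss $O(k^2\log n)$ on every sequence of length $n$.

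**Upper bound for known $\mathcal D$.** Let $V=O(k^2\log\log n)$ be the upper bound of Theorem 1.3. Fix a finite set of targets and a prior on it. Given the past and $x_t$, the future inputs are independent of the target. So the posterior mean of $y_t$ does not use them, and it is optimal even among learners who see them. Its Bayes risk is therefore at most $V$.

A learner is a map from histories to $[-1,1]$. Such maps form a convex set that is compact in the product topology. The expected loss on a fixed target is convex and continuous, because it involves finitely many histories. The minimax theorem [Sio58] gives a learner with expected loss at most $V$ on each target in the finite set. By compactness, one learner achieves this on all targets.

**Lower bounds.** Use $k^2$ copies with $\theta_m=M^{-1/2}$, as in Section 4.2. Each active node $B$ has a *critical point* and a set of *blockers*, which are the points that could reveal $\beta_B$ too early.

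- For unknown $\mathcal D$, use $w^\pm=\pm v$ and support $\mathcal D$ on the true vectors $x_B$. The critical point of $B$ is $x_B$, and its blockers are the points of its proper ancestors. Put $q=2$.
- For known $\mathcal D$, use the keyed construction and support $\mathcal D$ on all the points $\tilde x_{B,\eta}$. The critical point is $\tilde x_{B,\beta_{<i}}$, and its blockers are all points of higher level in the same copy. Put $q=4^K$.

Give each support point of level $i$ probability proportional to $q^{-i}$. In the second case, this distribution does not depend on the target. In both cases, the blockers of $B$ together have no more mass than its critical point. The unnormalized mass of each copy is at most $1$, so every point has probability at least $k^{-2}q^{-2M}$.

Suppose $n\ge k^2q^{2M}$. With probability at least $(1-1/e)/2$, the critical point of $B$ appears within $n$ rounds and before any blocker. This event, and on it everything the learner has seen before predicting that point, do not depend on $\beta_B$. So $B$ contributes $\Omega(\Delta_i^2)$ to the expected loss, and the total is $\Omega(k^2M)$.

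For $n\ge C_0k^3$, the largest admissible $M$ is $\Theta(\log n)$ when $q=2$, and $\Theta(\log\log n)$ when $q=4^K$. ∎

## B The worst case for every entropy profile

This appendix proves Theorem 1.5. Write $\Psi_*=\Psi_*(F)$, and call each interval $[b,2^b)$ with $b\ge1$ a *window*. We first note that
$$\varepsilon\sqrt{F(\varepsilon)}\le C\Psi_*\qquad\text{for all }\varepsilon\in(0,1].\tag{10}$$
To see this, let $b_0=F(\varepsilon)$ and $b_{i+1}=2^{b_i}\ge1.8\,b_i$. The sets $\{b_i\le F<b_{i+1}\}$ cover $(0,\varepsilon]$, and the $i$-th has measure at most $\Psi_*/\sqrt{b_i}$. Summing gives (10). In particular, $\Psi_*\ge1/C$.

### B.1 The upper bound

**Proposition B.1.** Let $g:\mathbb R^r\to\mathbb R$ be $1$-Lipschitz for the $\ell_1$ norm. Let $\mathcal H_g$ consist of the functions $g(\langle w^1,x\rangle,\dots,\langle w^r,x\rangle)$ on $\mathcal X$, with $w^i\in\mathbb B$. If $F_{\mathcal X}\le F$, then $\mathbb D_{\rm onl}(\mathcal H_g)\le Cr^3\Psi_*^2$.

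This implies the upper bound of Theorem 1.5. Indeed, absorbing the magnitudes of the output weights into the vectors $w^i$ shows that $\mathcal H_k(\mathcal X)\subseteq\mathcal H_g$ for $r=2k$ and $g(u)=\operatorname{clip}\big(\sum_{i\le k}\operatorname{ReLU}(u_i)-\sum_{i>k}\operatorname{ReLU}(u_i)\big)$.

*Proof.* Fix a finite realizable tree, and vectors $w^1(\xi),\dots,w^r(\xi)$ realizing each branch.

*Step 1: estimating one linear form.* Apply Lemma 3.5 to one of these vectors, $w$, and put
$$U_j:=\sum_{\ell:\,J_\ell\ge j}2^{-\ell}\mu_{j,\ell}\le1 .$$
For fixed $j$, use (6) with $\alpha_\ell^2=2^\ell\mu_{j,\ell}$, keeping only the indices with $J_\ell\ge j$ and $\mu_{j,\ell}>0$. Then $\|z_t\|^2\le9U_j$ and $\mathbb E\|V_j\|^2=U_j$. By (2) and Lemma 3.3, for any weights $a$, a hint of cost at most $3\cdot2^j$ estimates $\langle w,x_t\rangle$ with $\|\cdot\|_a$-error at most $9\cdot2^{-j/2}U_j+\rho_j$.

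*Step 2: we show that $\sum_jU_j^2\le C\Psi_*^2$.* Split the indices $j\ge2$ into groups $[A,A^2)$ with $A=2,4,16,256,\dots$. Fix one group. Only indices $\ell$ with $J_\ell\ge A$ contribute to it.

First consider those with $m_\ell>A^4$. By (10), $2^{-\ell}\sqrt{m_\ell}\le C\Psi_*$, so $2^{-\ell}\le C\Psi_*A^{-2}$. Summing a geometric series, they add at most $C\Psi_*A^{-2}$ to each $U_j$.

Let $\mathcal L$ be the set of the remaining contributing indices, and put $\tau_A^2=\mathbb E\|w_{A^8}-w_A\|^2$. For $\ell\in\mathcal L$, orthogonality gives $\sum_{A\le j<A^2}\mu_{j,\ell}^2\le m_\ell\tau_A^2$. By Minkowski's inequality,
$$\Big(\sum_{A\le j<A^2}U_j^2\Big)^{1/2}\le\frac{C\Psi_*}A+\tau_A\sum_{\ell\in\mathcal L}2^{-\ell}\sqrt{m_\ell}.\tag{11}$$
In the last sum, the terms with $F_\ell\le\ell$ add up to $O(1)$. The other terms have $m_\ell\le5F_\ell$ and $J_\ell\le6H_\ell$, so $F_\ell$ lies in
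$$I=[\max\{1,\log(A/6)\},\,A^4].$$
The indices with $F_\ell\in I$ are consecutive. Bound the last of them, if there is one, by (10), and the others by (5). Since $I$ is covered by $O(1)$ windows, the last sum in (11) is at most $C\Psi_*$.

Each martingale increment is counted in at most three of the numbers $\tau_A^2$, so $\sum_A\tau_A^2\le3$. Squaring (11) and summing over $A$ completes this step.

*Step 3: counting large gaps.* Combine the hints of Step 1 for the $r$ vectors. For any weights $a$, we obtain a hint of cost at most $3r2^j$ and an estimate $\hat y$ of the labels with
$$\|\hat y-y\|_a\le\delta_j:=\sum_{i=1}^r\big(9\cdot2^{-j/2}U^i_j+\rho_j\big).$$
The numbers $\delta_j$ do not depend on $a$. Put $\delta_{-1}=r$. Step 2 gives $\sum_{j\ge0}2^j\delta_{j-1}^2\le Cr^2\Psi_*^2$.

For $\delta>0$, let $q(\delta)=\mathbb E\,\#\{t:\Delta_t\ge\delta\}$. If $q(\delta)>0$, choose $a_t=\mathbf 1\{\Delta_t\ge\delta\}/\sqrt{q(\delta)}$. Given $(\xi_{<t},O_{\le t})$, the label $y_t$ has variance $\Delta_t^2(1-\bar\xi_t^{\,2})/4$. Lemma 3.2 therefore yields
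$$\delta_j^2\ge\frac{\delta^2}4\Big(1-\frac{6r2^j}{q(\delta)}\Big).$$
So $\delta>3\delta_j$ implies $q(\delta)\le11r2^j$.

All gaps are at most $2r$. For $\delta\le2r$, the least $j\ge0$ with $\delta>3\delta_j$ satisfies $\delta\le3\delta_{j-1}$. Hence
$$\mathbb E\sum_t\Delta_t^2=\int_0^{2r}2\delta\,q(\delta)\,d\delta\le\sum_{j\ge0}11r2^j(3\delta_{j-1})^2\le Cr^3\Psi_*^2 .$$
The proposition follows from (1). ∎

**Corollary B.2 (Deep networks).** Consider ReLU networks of depth $L$ and width $k$, with first-layer weight vectors in $\mathbb B$ and all other parameters in $[-1,1]$. If $F_{\mathcal X}\le F$, their online dimension on $\mathcal X$ is $O_{k,L}(\Psi_*(F)^2)$. On $n\ge4$ points it is $O_{k,L}(\log\log n)$.

*Proof.* Replace $x$ by $(x,1)/\sqrt2$, which does not increase covering numbers. Up to a factor $\sqrt2$, each first-layer inner product and each remaining scalar parameter is then a linear form in the input, with weight in $\mathbb B$. The output is a fixed Lipschitz function of these $O(Lk^2)$ bounded quantities, and it extends to all arguments by clipping them. Rescale and apply Proposition B.1. ∎

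### B.2 The lower bound

Let $I(b)=\int_{\{b\le F<2^b\}}\sqrt F\le2^{b/2}$. If $b<64$, then $I(b)$ is bounded by a constant. A single unit vector satisfies $F_{\mathcal X}=1\le F$ and has online dimension at least $1$, which settles this case.

Assume $b\ge64$. For each power of two $p$, let
$$E_p=\{\varepsilon:\ F(\varepsilon)\in[p,2p)\cap[b,2^b)\}.$$
This set is empty unless $64\le p<2^b$. Take $M=\lfloor2^b/16\rfloor$. For each such $p$, set
$$\theta_m=|E_p|/\sqrt p\qquad\text{for }p/32<m\le p/16,$$
where $|E_p|$ is the Lebesgue measure. Set the other entries of $\theta$ to zero.

The block of $\theta$ belonging to $p$ has Euclidean norm at most $|E_p|$, so $\|\theta\|_2\le1$. Also $\|\theta\|_1=\frac1{32}\sum_p\sqrt p\,|E_p|\ge I(b)/46$. By Lemma 4.1 and Theorem 2.1,
$$\mathbb D_{\rm onl}(\mathcal H_2(\mathcal X_\theta))=\Omega(I(b)^2).$$

It remains to check that $F_{\mathcal X_\theta}\le F$. Fix $\varepsilon$ and let $f=F(\varepsilon)$. By monotonicity, $\{F>f\}\subseteq(0,\varepsilon)$.

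- If $f<b$, then every $E_p$ lies in $(0,\varepsilon)$. So $\|\theta\|_2\le\varepsilon$, and one ball about the origin covers $\mathcal X_\theta$.
- If $f\ge b$, delete from each $x_B$ the terms with $m>f/16$. They belong to blocks with $p>f$, so the deleted part has norm at most $\varepsilon$. What remains is determined by $B$ and at most $2^{f/16}$ signs. Hence $\log N(\mathcal X_\theta,\varepsilon)\le2M+2^{f/16}\le2^f/4$.

In both cases $F_{\mathcal X_\theta}(\varepsilon)\le f$. Taking the supremum over $b$ proves the lower bound.

Finally, suppose $\Psi_*=\infty$. Choose $b_i\ge64+i$ with $I(b_i)\to\infty$, and let $\mathcal X$ be the union of the corresponding domains. Then $\mathbb D_{\rm onl}(\mathcal H_2(\mathcal X))=\infty$. At scale $\varepsilon$, one ball covers all the domains with $b_i>f$. There are at most $f$ other domains, and none if $f<64$. So either $N(\mathcal X,\varepsilon)=1$, or $f\ge64$ and
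$$N(\mathcal X,\varepsilon)\le1+f\,2^{2^f/4}\le2^{2^f}/4 .$$
Thus $F_{\mathcal X}\le F$, which completes the proof of Theorem 1.5. ∎
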